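\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\emphh}[1]{\textbf{\emph{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Tractability and NP-Hardness of Parameter Recovery\\ in One-Layer Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a one-layer linear self-attention (LSA) model becomes convex when products of weights are treated as new parameters. Ding, Lu, Lu, Nowicki and Gao state that recovering the weights from these parameters is NP-hard. Their reduction, however, concerns a broader bilinear feasibility problem. We determine which of these problems is hard. Specifically, we (1) prove in a few lines that the broader problem is NP-hard, even with $0/1$ data; (2) solve the exact recovery problem in polynomial time, so that their theorem in its literal wording, which we do not prove, is false unless $\mathrm{P}=\mathrm{NP}$; and (3) restore hardness for the actual LSA parameterization, both for attaining the convex optimum on a finite set of binary prompts and for recovery in the least-squares sense. All the hardness results follow from one elementary lemma about signs.
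\end{abstract}

\section{Introduction}

Linear self-attention is a common model in the theory of in-context learning. With one layer, its prediction is bilinear in a vector $b$ and a matrix $A$. Collecting the products of their entries into a vector $X=\phi(b,A)$ turns training into linear regression. It then remains to pass from an optimal $X$ back to the weights.

Ding et al.~\cite{ding} study this step for prompts made of Markov chains. Their hardness theorem \cite[Theorem~3.5]{ding} asserts that solving $\phi(b,A)=X$ is NP-hard. The proof writes the equations as $b^\top D^{(r)}A_{:,j}=X_r$ and converts them to a bilinear program. It then encodes bilinear separability~\cite{bennett} by splitting variables, freezing entries of $b$ and $A$, and designing four families of constraint matrices $D^{(r)}$.

Two different problems occur in this argument. The reduction chooses the matrices $D^{(r)}$, whereas in the equation $\phi(b,A)=X$ they are determined by the dimension. Hardness of the general problem need not pass to the special case, and we show that the special case is in fact easy.

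\paragraph{Our contributions.}
Our results are as follows. None of them relies on a lemma of~\cite{ding}.
\begin{itemize}[nosep,label=$\blacktriangleright$,leftmargin=*]
\item We give a short proof of the statement that the reduction in~\cite{ding} addresses, the NP-hardness of their bilinear feasibility problem. It uses equations of a single form,
\[
\Big(\sum_{i\in T}b_i\Big)\Big(\sum_{i\in T}a_i\Big)=1,\qquad |T|\in\{1,3\},
\]
with no inequalities and no auxiliary, split or frozen variables (Lemma~\ref{lem:sign} and Theorem~\ref{thm:hard}).
\item We solve $\phi(b,A)=X$, or detect that it has no solution, by testing at most two explicit candidates. The literal statement of \cite[Theorem~3.5]{ding} would therefore imply $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:easy}).
\item We prove two corrected statements about $\phi$ itself. It is NP-hard to decide whether LSA attains the reparameterized optimum on given binary prompts (Theorem~\ref{thm:sample}). Given only $X$, it is NP-hard to solve $\phi(b,A)=X$ in the least-squares sense (Theorem~\ref{thm:ls}).
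\end{itemize}

\paragraph{Related work.}
Apart from~\cite{ding}, the closest work falls into two groups.

(1) \textbf{Hardness reductions.}
That general bilinear systems are hard is not new; see \cite{buss} for the related minimum rank problem and \cite{hillar} for homogeneous tensor versions. A standard route encodes a circuit gate by gate in quadratic equations, as in \cite[Proposition~A.1]{bhattiprolu}. Such a system can be made bilinear by duplicating the variables and adding equations that identify the copies. We need neither step, because our two vectors only have to agree in sign. The idea of reducing from set splitting with one unit vector per element and one indicator vector per set comes from Blum and Rivest~\cite{blum}, who used it for threshold networks. When $a=b$, our equations are an instance of real phase retrieval, which Fickus et al.~\cite{fickus} show to be NP-hard using subset sum.

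(2) \textbf{Recovery algorithms.}
Factoring a quadratic form into linear forms is classical~\cite{kronenthal}, and Theorem~\ref{thm:easy} is an application of it. Johnson, \v{S}migoc and Yang~\cite{johnson} treat bilinear systems as rank-one completion problems; their Example~2.1 is our recovery problem for $d=1$. Yau et al.~\cite{yau} learn linear attention in polynomial time by allowing additional heads, whereas Theorem~\ref{thm:sample} concerns a single head. Least-squares recovery is an approximate common divisor problem, and our elimination of $A$ is the variable projection used in that area~\cite{usevich}.

\section{Preliminaries}

\subsection{Model and Training Objective}

We use the model of~\cite{ding}. A prompt consists of trajectories $z_1,\dots,z_n\in\{0,1\}^{d+1}$ and a query $x\in\{0,1\}^d$, and it has a label $y\in\{0,1\}$. Put $\G=\frac1n\sum_i z_iz_i^\top$. The one-layer LSA with weights $b\in\R^{d+1}$ and $A=[a_1,\dots,a_d]\in\R^{(d+1)\times d}$ predicts $b^\top\G Ax$. Its loss $f(b,A)$ is the mean squared error over a distribution, or a finite list, of labelled prompts.

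\subsection{Reparameterization}

Let $m=(d+1)(d+2)/2$. Index the coordinates of $\R^{dm}$ by triples $(j,i,k)$ with $j\in[d]$ and $1\le i\le k\le d+1$. The reparameterization is
\[
\phi(b,A)_{jik}=
\begin{cases}
b_iA_{i,j}, & i=k,\\
b_iA_{k,j}+b_kA_{i,j}, & i<k.
\end{cases}
\]
We identify $X\in\R^{dm}$ with its \emph{blocks} $S_1,\dots,S_d$. Here $S_j$ is the symmetric matrix with diagonal entries $X_{jii}$ and off-diagonal entries $X_{jik}/2$. With the notation $b\odot a=\frac12(ba^\top+ab^\top)$,
\begin{equation}\label{eq:blocks}
\phi(b,A)=X\quad\Longleftrightarrow\quad S_j=b\odot a_j\ \text{ for all } j\in[d].
\end{equation}
The reparameterized model predicts $\sum_jx_j\tr(S_j\G)$. Its loss $\tilde f$ is convex in $X$ and satisfies $\tilde f\circ\phi=f$.

The following are the first two problems stated in \cite[Appendix~C.4]{ding}. In statements about complexity, all input numbers are rational.

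\begin{problem}[Exact recovery]\label{prob:exact}
Given $X\in\R^{dm}$, find real $(b,A)$ with $\phi(b,A)=X$, or report that none exists.
\end{problem}

\begin{problem}[Bilinear feasibility]\label{prob:bilinear}
Given $X\in\R^{dm}$ and matrices $D^{(1)},\dots,D^{(dm)}$ of order $d+1$, find real $(b,A)$ with
\[
b^\top D^{(r)}a_j=X_r\qquad\text{for all } j\in[d]\text{ and }(j-1)m<r\le jm,
\]
or report that none exists.
\end{problem}

\subsection{Set Splitting}

Let $\cE$ be a family of three-element subsets of $[N]$, where $N\ge3$. A vector $\sigma\in\{\pm1\}^N$ \emph{splits} $\cE$ if it is constant on no member of $\cE$. The only outside result we use is that deciding whether $\cE$ can be split is NP-complete; see \cite{lovasz} and \cite[Problem~SP4]{garey}.\footnote{The result is often stated for sets of size two or three. A pair $\{i,k\}$ can be replaced by the triples $\{i,k,p\}$, $\{i,k,q\}$, $\{i,k,r\}$, $\{p,q,r\}$, where $p,q,r$ are new elements.}

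Throughout, $\cF$ consists of the triples in $\cE$ and the $N$ singletons. We write $K=|\cF|$, and $u_T\in\{0,1\}^N$ is the indicator vector of $T\in\cF$.

\section{Hardness and Tractability of the Recovery Equations}

In this section, we determine the complexity of both problems, beginning with the broader one.

\paragraph{Bilinear feasibility.}
The reduction rests on the following observation.

\begin{lemma}[\emphh{Sign lemma}]\label{lem:sign}
\leavevmode
\begin{enumerate}[nosep,label=(\arabic*)]
\item If $\sigma$ splits $\cE$, then $(u_T^\top\sigma)^2=1$ for all $T\in\cF$.
\item If $a,b\in\R^N$ satisfy $\big|(u_T^\top b)(u_T^\top a)-1\big|<\frac12$ for all $T\in\cF$, then $\sign(b)$ splits $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A single sign is $\pm1$, and so is a sum of three signs that are not all equal.

(2) The singletons give $b_ia_i>\frac12$, so $b_i$ and $a_i$ are nonzero and have the same sign. Suppose this sign is constant on a triple $T\in\cE$. Then all nine terms of $(u_T^\top b)(u_T^\top a)=\sum_{i,k\in T}b_ia_k$ are positive. The three terms with $i=k$ already sum to more than $\frac32$, a contradiction.
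\end{proof}

\begin{theorem}[\emphh{NP-hardness of bilinear feasibility}]\label{thm:hard}
Deciding whether Problem~\ref{prob:bilinear} has a solution is NP-hard. This holds even if $X$ is a $0/1$ vector and every $D^{(r)}$ is a symmetric $0/1$ matrix of rank at most one.
\end{theorem}

\begin{proof}
Given $\cE$, take $d=K\ge N$ and pad each $u_T$ with zeros to length $d+1$. Let $K$ of the $m$ equations for the column $a_1$ be
\[
b^\top(u_Tu_T^\top)\,a_1=1\qquad(T\in\cF),
\]
and let every other equation be $0=0$. If $\sigma$ splits $\cE$, then $b=a_1=\sigma$, padded with zeros, gives a solution by Lemma~\ref{lem:sign}(1). Conversely, any solution gives a splitting by Lemma~\ref{lem:sign}(2).
\end{proof}

The dimension $d$ is the number of elements plus the number of triples, and all the data are bits. The hardness is therefore with respect to $d$, as in~\cite{ding}.

\paragraph{Exact recovery.}
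By Eq.~\ref{eq:blocks}, Problem~\ref{prob:exact} asks for a common linear factor $b^\top z$ of the quadratic forms $z^\top S_jz$. A nonzero quadratic form has at most two linear factors up to scale, and completing the square finds them.

\begin{theorem}[\emphh{Exact recovery in polynomial time}]\label{thm:easy}
Problem~\ref{prob:exact} can be solved with $O(d^3)$ arithmetic operations and comparisons and at most one square root. For rational $X$, the algorithm runs in polynomial time on a Turing machine. When a solution exists, it returns one with entries $\alpha+\beta\sqrt\delta$, where $\alpha,\beta,\delta\in\Q$.
\end{theorem}

\begin{proof}
If $X=0$, return $(b,A)=(0,0)$. Otherwise fix a nonzero block $S$. Take $u=e_i$ if some $S_{ii}\ne0$. If the diagonal vanishes, take $u=e_i+e_k$ with $S_{ik}\ne0$. Compute
\[
\gamma=u^\top Su\ne0,\qquad w=Su,\qquad \Delta=ww^\top-\gamma S.
\]

Suppose that a solution exists, and write $S=b\odot a$. Then $\gamma=(u^\top b)(u^\top a)$, so $u^\top b\neq0$. After rescaling $(b,A)$ to $(tb,A/t)$, we may assume $u^\top b=1$. Multiplying $S_j=b\odot a_j$ by $u$ gives $2S_ju=a_j+(u^\top a_j)b$ and $u^\top S_ju=u^\top a_j$. Hence $b$ determines $A$:
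\begin{equation}\label{eq:A}
a_j=2S_ju-(u^\top S_ju)\,b\qquad(j\in[d]).
\end{equation}
In particular $a=2w-\gamma b$. Thus $S=bw^\top+wb^\top-\gamma bb^\top$, which rearranges to
\[
\Delta=(\gamma b-w)(\gamma b-w)^\top .
\]
If $\Delta$ has no positive diagonal entry, this forces $b=w/\gamma$. Otherwise, for a fixed index $l$ with $\delta=\Delta_{ll}>0$, it forces
\[
b=\frac1\gamma\Big(w\pm\frac{\sqrt\delta}{\delta}\,\Delta e_l\Big).
\]

The algorithm forms these one or two candidates for $b$, computes $A$ from Eq.~\ref{eq:A}, and tests the $dm=O(d^3)$ equations. It returns a candidate that passes. If none passes, there is no solution.

Each quantity tested has the form $\alpha+\beta\sqrt\delta$, where $\alpha,\beta,\delta$ come from entries of $X$ by a bounded number of rational operations. Such a quantity vanishes exactly when $\alpha^2=\beta^2\delta$ and $\alpha\beta\le0$. The bit complexity is therefore polynomial.
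\end{proof}

The algorithm accepts every $X$, including the minimizers of $\tilde f$ for Markovian data. So NP-hardness of Problem~\ref{prob:exact}, on all inputs or only on those minimizers, would imply $\mathrm{P}=\mathrm{NP}$.

The expressive limitation emphasized in~\cite{ding} remains. By Eq.~\ref{eq:blocks}, every block of a realizable $X$ has rank at most two, so for $d\ge2$ almost every $X$ is unrealizable. Theorem~\ref{thm:easy} shows that unrealizability is easy to detect.

\section{Fitting a 1-Layer LSA Is NP-Hard}

We now give two ways to amend \cite[Theorem~3.5]{ding} while keeping the map $\phi$ unchanged.

\paragraph{Matching the optimal loss.}
On a finite list of prompts, $\tilde f$ may have many minimizers, and realizing any one of them would suffice. Deciding whether this is possible is hard.

\begin{theorem}[\emphh{NP-hardness of attaining the reparameterized optimum}]\label{thm:sample}
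Fix $n\ge1$. Given a list of labelled binary prompts and a global minimizer $X^*$ of its reparameterized loss $\tilde f$, it is NP-hard to decide whether some $(b,A)$ satisfies $f(b,A)=\tilde f(X^*)$.
\end{theorem}

\begin{proof}
Take $d=K$ and pad $u_T$ as before. For each $T\in\cF$, form the prompt with $z_1=\dots=z_n=u_T$, query $e_1$ and label $1$. Let $X^*$ have first block $\frac43I-\frac13\mathbf{1}\mathbf{1}^\top$ and all other blocks zero. On prompt $T$ it predicts $(4|T|-|T|^2)/3=1$. So $\tilde f(X^*)=0$, and $X^*$ is a global minimizer.

On the same prompt, LSA predicts $(u_T^\top b)(u_T^\top a_1)$. By Lemma~\ref{lem:sign}, $f$ attains $0$ if $\cE$ can be split, and $f\ge1/(4d)$ everywhere if it cannot.
\end{proof}

\paragraph{Least-squares recovery.}
For an $X$ with no preimage, \cite[Appendix~C.4]{ding} proposes choosing weights whose image under $\phi$ is closest to $X$. Define
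\[
\opt(X)=\inf_{b,A}\|\phi(b,A)-X\|_2^2 .
\]
This problem has the same input and the same equations as Problem~\ref{prob:exact}. Only the notion of a solution changes.

\begin{theorem}[\emphh{NP-hardness of least-squares recovery}]\label{thm:ls}
Given $X\in\Q^{dm}$, it is NP-hard to find rational $(b,A)$ with $\|\phi(b,A)-X\|_2^2\le\opt(X)+1/d$. This holds even if the entries of $X$ are multiples of $1/(d+1)$ in $[-1,1]$.
\end{theorem}

The complete proof is in Appendix~\ref{app:ls}. It uses one block for each $T\in\cF$, built from $u_Tu_T^\top$ minus a multiple of the identity. In the Frobenius norm, minimizing over $A$ leaves a constant plus a multiple of $\sum_T((u_T^\top b)^2-1)^2$, to which Lemma~\ref{lem:sign} applies. Repeating coordinates then transfers the gap to the Euclidean norm on $X$.

\section{Conclusion}

The bilinear feasibility problem of~\cite{ding} is NP-hard by a direct sign argument. Its special case $\phi(b,A)=X$ is a factorization of quadratic forms and takes polynomial time. For one-layer LSA, hardness does arise when one must choose among many optimal vectors $X$, or approximate an $X$ that cannot be realized.

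\paragraph{Limitation.}
We have not proved \cite[Theorem~3.5]{ding} as worded, and by Theorem~\ref{thm:easy} any proof of it would establish $\mathrm{P}=\mathrm{NP}$. Our hardness results concern worst-case inputs, as does the reduction in~\cite{ding}. The prompts in Theorem~\ref{thm:sample} have positive probability under their Markov model, but they are not typical samples. We make no claim about the complexity of minimizing the population loss under their uniform prior on transition kernels.

\begin{thebibliography}{99}

\bibitem{ding}
Y.~Ding, S.~Lu, Y.~Lu, T.~Nowicki, and J.~Gao.
Optimality and NP-hardness of transformers in learning Markovian dynamical functions.
In \emph{NeurIPS}, 2025. arXiv:2510.18638.

\bibitem{bennett}
K.~P. Bennett and O.~L. Mangasarian.
Bilinear separation of two sets in $n$-space.
\emph{Computational Optimization and Applications}, 2, 1993.

\bibitem{buss}
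J.~F. Buss, G.~S. Frandsen, and J.~O. Shallit.
The computational complexity of some problems of linear algebra.
\emph{Journal of Computer and System Sciences}, 58, 1999.

\bibitem{hillar}
C.~J. Hillar and L.-H. Lim.
Most tensor problems are NP-hard.
\emph{Journal of the ACM}, 60, 2013. arXiv:0911.1393.

\bibitem{bhattiprolu}
V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren.
Inapproximability of finding sparse vectors in codes, subspaces, and lattices.
arXiv:2410.02636.

\bibitem{blum}
A.~Blum and R.~L. Rivest.
Training a 3-node neural network is NP-complete.
In \emph{Advances in Neural Information Processing Systems 1}, 1988.

\bibitem{fickus}
M.~Fickus, D.~G. Mixon, A.~A. Nelson, and Y.~Wang.
Phase retrieval from very few measurements.
arXiv:1307.7176.

\bibitem{kronenthal}
B.~G. Kronenthal and F.~Lazebnik.
When can you factor a quadratic form?
Manuscript, 2013.

\bibitem{johnson}
C.~R. Johnson, H.~\v{S}migoc, and D.~Yang.
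Solution theory for systems of bilinear equations.
arXiv:1303.4988.

\bibitem{yau}
M.~Yau, E.~Aky\"urek, J.~Mao, J.~B. Tenenbaum, S.~Jegelka, and J.~Andreas.
Learning linear attention in polynomial time.
In \emph{NeurIPS}, 2025. arXiv:2410.10101.

\bibitem{usevich}
K.~Usevich and I.~Markovsky.
Variable projection methods for approximate (greatest) common divisor computations.
arXiv:1304.6962.

\bibitem{lovasz}
L.~Lov\'asz.
Coverings and colorings of hypergraphs.
In \emph{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\end{thebibliography}

\appendix

\section{Proof for Least-Squares Recovery (Theorem~\ref{thm:ls})}\label{app:ls}

We prove the following gap version. It implies Theorem~\ref{thm:ls}, because weights within $1/d$ of optimal have squared error at most $\theta+1/d$ in the first case and greater than $\theta+1/d$ in the second.

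\begin{theorem}[\emphh{Theorem~\ref{thm:ls} restated with a gap}]
From $\cE$ one can compute in polynomial time a dimension $d$, a rational number $\theta$, and a vector $X\in[-1,1]^{dm}$ of multiples of $1/(d+1)$, with the following property. If $\cE$ can be split, then $\opt(X)\le\theta$. Otherwise $\opt(X)>\theta+1/d$.
\end{theorem}

\begin{proof}
\textbf{The Frobenius norm.}
For $T\in\cF$, put $\tau_T=|T|-1/N$ and $M_T=u_Tu_T^\top-\tau_TI_N$. Define
\[
\mu=\inf_{b,\,a_T\in\R^N}\sum_{T\in\cF}\|M_T-b\odot a_T\|_F^2,\qquad
C=(N-2)\sum_{T\in\cF}\tau_T^2,\qquad \eta=\frac1{4N^2}.
\]
By rescaling we may require $\|b\|^2=N$; the case $b=0$ is covered by taking all $a_T=0$.

Let $\Pi=I_N-bb^\top/N$. In an orthonormal basis beginning with $b/\sqrt N$, the matrices $b\odot a$ are exactly the symmetric matrices that vanish outside the first row and column. The least residual for $M_T$ is therefore $\Pi M_T\Pi=vv^\top-\tau_T\Pi$, where $v=\Pi u_T$. Since $\|v\|^2=|T|-(u_T^\top b)^2/N$,
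\begin{align*}
\min_a\|M_T-b\odot a\|_F^2
&=\|v\|^4-2\tau_T\|v\|^2+(N-1)\tau_T^2\\
&=(N-2)\tau_T^2+\frac1{N^2}\big((u_T^\top b)^2-1\big)^2 .
\end{align*}
Sum over $T$ and apply Lemma~\ref{lem:sign} with both vectors equal to $b$. A sign vector has squared norm $N$, so
\begin{equation}\label{eq:gap}
\mu=C\ \text{ if $\cE$ can be split},\qquad \mu\ge C+\eta\ \text{ otherwise}.
\end{equation}

\medskip\noindent\textbf{The instance.}
Let $s=9N^2K$, $L=s^2$, $d=NL-1$ and $\theta=2C$. Then $d\ge K$ and $1/d<\eta$. The $(d+1)\times N$ matrix $E=s^{-1}I_N\otimes\mathbf{1}_L$ satisfies $E^\top E=I_N$. Let $X$ have the $K$ blocks $EM_TE^\top$, followed by $d-K$ zero blocks. Its entries are multiples of $1/(NL)$ of absolute value at most $3/L$.

\medskip\noindent\textbf{Comparing the norms.}
For a symmetric matrix $R$ of order $d+1$, put
\[
\nu(R)=\sum_iR_{ii}^2+4\sum_{i<k}R_{ik}^2=2\|R\|_F^2-\|\diag R\|^2 .
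\]
By the definition of blocks, $\|\phi(b,A)-X\|_2^2=\sum_j\nu(S_j-b\odot a_j)$. We claim that
\begin{equation}\label{eq:norms}
2(1-1/L)\,\|E^\top RE\|_F^2\le\nu(R)\le2\|R\|_F^2 .
\end{equation}
The upper bound is immediate. For the lower bound, let $R_1=EE^\top REE^\top$ and $R_2=R-R_1$. These matrices are orthogonal in the Frobenius inner product, and $\|R_1\|_F=\|E^\top RE\|_F$. The matrix $R_1$ consists of constant $L\times L$ tiles, so $\|\diag R_1\|^2\le\|R_1\|_F^2/L$. It follows that
\[
\|\diag R\|^2\le2\|\diag R_1\|^2+2\|\diag R_2\|^2\le\tfrac2L\|R_1\|_F^2+2\|R_2\|_F^2 .
\]
Subtracting this from $2\|R\|_F^2=2\|R_1\|_F^2+2\|R_2\|_F^2$ proves Eq.~\ref{eq:norms}.

\medskip\noindent\textbf{The two cases.}
Suppose that $\cE$ can be split, and take $b$ and $a_T$ attaining $\mu=C$. Use the weights $Eb$ and $Ea_T$, with the remaining columns zero. The upper bound in Eq.~\ref{eq:norms} gives $\opt(X)\le2C=\theta$.

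Suppose that $\cE$ cannot be split. For all $b,a\in\R^{d+1}$,
\[
E^\top\big(EM_TE^\top-b\odot a\big)E=M_T-(E^\top b)\odot(E^\top a).
\]
The lower bound in Eq.~\ref{eq:norms}, together with Eq.~\ref{eq:gap}, gives $\opt(X)\ge2(1-1/L)(C+\eta)$. Since $0<\tau_T<3$, we have $C+\eta\le9NK$, and hence $(C+\eta)/L\le1/(9N^3K)\le\eta/2$. Therefore $\opt(X)\ge2C+\eta>\theta+1/d$.
\end{proof}

\end{document}
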